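\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Step}{\mathsf{Step}}

\title{On the Optimal Rate of Differentially Private\\ Model Personalization}
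\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who hold too few examples to learn alone can still fit individual predictors through a shared representation. In the standard linear model, $n$ users hold $m$ examples each in dimension $d$, the labels have noise level $\sigma$, and the users' regression vectors span a $k$-dimensional subspace. Under user-level differential privacy, the best known guarantees pay $\mathrm{poly}(k)\cdot d^2/(n\eps)^2$ for privacy. This cost improves neither with more examples per user nor with cleaner labels.

We determine the optimal rate. For well-spread regression vectors, $\sigma\le1$, $\tilde O(k)\le m\le d/2$ and $n\ge\tilde O(dk/(m\eps))$, the minimax excess risk is
\[
\tilde\Theta\Big(\min\Big\{1,\ \frac{\sigma^2k}{m}+\frac{\sigma^2d^2k^2}{m\,n^2\eps^2}\Big\}\Big).
\]
For constant $\eps$, the requirement on $n$ is necessary up to logarithmic factors even without privacy. Our algorithm runs in polynomial time and publishes a single subspace. It executes a non-convex iteration with no added noise, privately certifies that the whole trajectory is stable, and perturbs only its endpoint. Our lower bound holds for all jointly private learners.
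\end{abstract}

\section{Introduction}

Learning from a population of users often calls for a different predictor for each of them. A single user rarely has enough data for this, so the users pool their data to learn a common low-dimensional representation. User-level differential privacy (DP) \cite{DMNS06} asks that what is shared reveal little about the entire dataset of any one user. Existing guarantees for this task need at least as many users as there are features, which can be far more than is needed without privacy.

\paragraph{Example: one shared predictor.} Suppose that every user holds $m$ Gaussian examples in $\R^d$, labeled without noise by the same linear function. Any $\lceil d/m\rceil$ users determine this function exactly. A private vote among $O(\log(1/\delta)/\eps)$ disjoint groups therefore recovers it from $\tilde O(d/(m\eps))$ users. With any amount of Gaussian label noise, however, no two groups agree and the vote fails.

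\paragraph{Private personalization.} We study the general problem, in which the labels are noisy and the users have different predictors that lie in an unknown $k$-dimensional subspace.

\begin{question}\label{q:main}
What is the optimal error of private personalization, and how does the cost of privacy depend on the amount and the quality of each user's data?
\end{question}

\subsection{Model Personalization}

We work in the shared-representation model of Jain, Rush, Smith, Song and Thakurta \cite{JRSST21}, with sub-Gaussian features as in \cite{SZB25}. We write $s_k(A)$ for the $k$th largest singular value of $A$.

\begin{definition}[$(k,K,\sigma)$-instance]
An instance consists of a rank-$k$ matrix $\Theta^*=(\theta_1^*,\dots,\theta_n^*)\in\R^{d\times n}$ with $\norm{\theta_i^*}\le1$ and $s_k(\Theta^*)^2\ge n/K$, and of a distribution of examples $(x,\ip{x,\theta_i^*}+\xi)$ for each user $i$. Here $x$ and $\xi$ are independent and centered, $\Ex xx^T=I$, $\norm{\ip{x,u}}_{\psi_2}\le2$ for all unit vectors $u$, and $\norm{\xi}_{\psi_2}\le2\sigma$. Each user receives $m$ examples, and all examples are independent.
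\end{definition}

The parameter $K$ measures task diversity and always satisfies $K\ge k$. The instance is \emph{well-spread} if $K=O(k)$. The \emph{risk} of predictors $\hat\theta_1,\dots,\hat\theta_n$ is $\frac1n\sum_i\Ex\norm{\hat\theta_i-\theta_i^*}^2$, which equals their average excess squared loss.

\subsection{Prior Works}

Jain et al.\ \cite{JRSST21} analyzed a private version of alternating minimization. On well-spread instances, the privacy term in their risk is $\mathrm{poly}(k)\cdot d^3/(n\eps)^2$. They also gave an exponential-time learner whose guarantee requires $n\ge\mathrm{poly}(k)\cdot d/\eps$. Shen et al.\ \cite{SYKHS23}, for noiseless labels, and Snedeker, Zhou and Bassily \cite{SZB25}, for noisy labels, obtained $\mathrm{poly}(k)\cdot d^2/(n\eps)^2$ using noisy gradient methods. None of these privacy terms vanishes with $\sigma$, and all of them call for $d/\eps$ users or more. We are not aware of a matching lower bound in this model.

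More is known when the vectors $\theta_i^*$ are observed directly. The task is then private subspace estimation, which needs $\tilde\Omega(k\sqrt d)$ points in the worst case \cite{DTTZ14}. Singhal and Steinke \cite{SS21} and Tsfadia \cite{Tsf24} showed that the dependence on $d$ fades as the points approach an exact subspace. These results do not apply when $m\ll d$, since a user's data then reveals only a small part of that user's vector.

\subsection{Defining Private Learners}

Two datasets are \emph{neighbors} if they differ only in the examples of one user.

\begin{definition}[Billboard and joint privacy \cite{HHRRW14,KPRU14}]
An \emph{$(\eps,\delta)$-DP billboard learner} publishes one $(\eps,\delta)$-DP message, and each user $i$ computes $\hat\theta_i$ from this message and the user's own examples. A learner is \emph{$(\eps,\delta)$-jointly DP} if, for every $j$, the tuple $(\hat\theta_i)_{i\ne j}$ is $(\eps,\delta)$-DP with respect to the examples of user $j$.
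\end{definition}

Every billboard learner is jointly DP. Privacy is required on all datasets, whether or not they come from an instance.

\subsection{Our Results}

Throughout, $\eps,\delta,\sigma\in(0,1]$, and $\tilde O$ hides a fixed power of $\log(2nd/(\delta\sigma))$. Since $\sigma$ is only an upper bound on the noise, a noiseless instance is covered by every $\sigma>0$.

\subsubsection{Our Upper Bound}

\begin{theorem}[Upper bound]\label{thm:ub}
If $\tilde O(K)\le m\le d$ and $n\ge\tilde O\big(\frac{dK}{m\eps}\big)$, then there is a polynomial-time $(\eps,\delta)$-DP billboard learner whose risk on every $(k,K,\sigma)$-instance is
\[
\tilde O\Big(\frac{\sigma^2K}{m}+\frac{\sigma^2d^2K^2}{m\,n^2\eps^2}\Big).
\]
\end{theorem}

With high probability the same bound holds for every individual user, and for the squared spectral error of the published projection matrix.

\subsubsection{Our Lower Bound}

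\begin{theorem}[Lower bound]\label{thm:lb}
Let $d\ge Ck$ for a large enough constant $C$, let $m\le d/2$ and $\delta\le\eps^2/d$, and let $n\ge2k$ be a multiple of $k$. Every $(\eps,\delta)$-jointly DP learner has risk
\[
\Omega\Big(\min\Big\{1,\ \frac{\sigma^2k}{m}+\frac{\sigma^2d^2k^2}{m\,n^2\eps^2}\Big\}\Big)
\]
on some $(k,16k,\sigma)$-instance. If $n\le\frac{dk}{2m}$, then every learner, private or not, has risk $\Omega(1)$ on some such instance.
\end{theorem}

\subsubsection{Implications}

The two theorems answer Question~\ref{q:main} for well-spread instances with $n\ge\tilde O(dk/(m\eps))$. They also show that sending each user a separate message gains at most logarithmic factors over publishing one subspace.

Table~\ref{tab} gives the number of users needed for a target risk $\alpha$. Our two bounds match whenever $\eps=\Omega(1)$ or $\sigma^2\ge\alpha/m$. For example, let $k,\eps,\alpha$ be constants and $m=\sqrt d$. Earlier guarantees need about $d$ users. The right number is $\tilde\Theta(d^{3/4})$ for constant noise. It falls to $\tilde\Theta(\sqrt d)$, the non-private threshold, once $\sigma\le d^{-1/4}$.

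\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|}
\hline
Previous upper bound \cite{SZB25} & $\tilde O\big(\mathrm{poly}(k)\cdot\frac{d}{\eps\sqrt\alpha}\big)$, plus non-private terms\\ \hline
Our upper bound & $\tilde O\big(\frac{dk}{m\eps}+\frac{\sigma dk}{\eps\sqrt{m\alpha}}\big)$\\ \hline
Our lower bound & $\Omega\big(\frac{dk}{m}+\frac{\sigma dk}{\eps\sqrt{m\alpha}}\big)$\\ \hline
\end{tabular}
\caption{Number of users for risk $\alpha$ on well-spread instances, where $\alpha$ lies between $\tilde O(\sigma^2k/m)$ and a small constant.}
\label{tab}
\end{table}

\subsection{Other Related Work}

Shared linear representations have been studied extensively without privacy \cite{TJJ21,CHMS21,TJNO21,CCK26}. Aliakbarpour et al.\ \cite{ABSSU25} compare privacy models for multitask learning and separate them on mean estimation and classification problems. A gain of $\sqrt m$ from having $m$ examples per user is familiar when all users have the same distribution \cite{Levy21}. Private PCA with error that adapts to the noise level is studied in \cite{LKJO22,DS26}.

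Our algorithm follows the propose-test-release paradigm \cite{DL09}. Its test uses a ladder of gradually relaxed thresholds, an idea that we take from the stable estimators of Brown, Hopkins and Smith \cite{BHS23} for means and of Brown et al.\ \cite{BHH24} for least squares. Those estimators have closed forms, whereas we apply the ladder to all iterates of a non-convex method.

\subsection{Limitations and Future Directions}

One range of $n$ remains open. When $\eps=o(1)$ and $\sigma^2<\alpha/m$, the first terms of our two bounds in Table~\ref{tab} differ by a factor of $1/\eps$. We do not claim optimality when $K\gg k$, and we have not tried to reduce the logarithmic factors, whose exponents are large. The learner is given $k$, $K$ and $\sigma$. It also needs a trusted curator, because its intermediate iterates are not private. Whether a federated protocol that broadcasts its iterates can reach the same rate is an interesting question.

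\subsection{Paper Organization}

Section~\ref{sec:tech} explains the ideas informally, and Section~\ref{sec:prelim} collects the facts we use. Theorem~\ref{thm:ub} is proved in Section~\ref{sec:ub} and Theorem~\ref{thm:lb} in Section~\ref{sec:lb}.

\section{Techniques}\label{sec:tech}

In this overview we take $K=O(k)$ and ignore logarithmic factors.

\subsection{Upper Bound}

Two natural approaches fall short. The first privatizes every gradient step. At current error $\rho$, one user's gradient has norm $(\rho+\sigma)\sqrt{d/m}$, so the added noise moves the subspace by $(\rho+\sigma)\,dk/(\sqrt m\,n\eps)$. This makes no progress unless $n\eps\ge dk/\sqrt m$, even when $\sigma=0$. The second approach estimates the subspace non-privately in small groups and aggregates the results, as in \cite{SS21,Tsf24}. Its noise is proportional to $\sigma$. But each group needs $dk/m$ users, and aggregation treats a change of one user as a change of a whole group. The privacy term ends up too large by a factor of $dk/m$.

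We also perturb a projection that was computed without noise, but we bound the effect of a single user on it. The iteration maintains a rank-$k$ matrix with one column per user. Each round takes a gradient step on fresh examples, of the kind used in \cite{WCCL16,TMC21}. Before the step it discards users whose residuals are large compared with a radius $r_t$, and $r_t$ halves in each round until it reaches $\sigma$. A user has influence proportional to $r_t$ in round $t$, which is initially far too large. Later rounds, however, contract the difference between two executions faster than $r_t$ shrinks. Only an influence proportional to $\sigma$ survives.

\paragraph{Certifying contraction.} Contraction holds when the measurements are nearly isometric on the tangent space of the current iterate, a condition familiar from matrix completion \cite{CR09}. It must be tested privately, yet one user can destroy it. We split it into a condition on each user, which is enforced by discarding users, and an aggregate condition, which is insensitive to any one of the remaining users. The aggregate condition tolerates a rotation of the tangent space of order $\sqrt{m/d}$. One user causes a rotation of at most $\sqrt{k/n}$, and this is why $dk/m$ users suffice.

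\paragraph{A stable starting point.} The usual spectral initialization can rotate by $dk/(mn)$ when one user changes, which is too much. We use a strongly convex program in which a linear constraint caps each user's contribution to the objective. Its solution moves by $O(1)$ in Frobenius norm on every pair of neighbors. On typical data the constraints are inactive, and the solution is a thresholded SVD.

All of this is done for $\eps=1$. For smaller $\eps$ we run the procedure on a secret random subset of about $\eps n$ users. As in \cite{Tsf24}, we rely on the fact that a uniformly random subset of well-spread vectors is well-spread.

\subsection{Lower Bound}

The hard instance consists of $k$ independent clusters, as in the subspace lower bounds of \cite{DTTZ14,Tsf24}. All $n/k$ users of a cluster share one random vector. Joint privacy does not restrict how $\hat\theta_i$ depends on user $i$, so we reveal the component of this vector that lies in the span of that user's features. At least $d/2$ Gaussian coordinates remain hidden. To these we apply fingerprinting \cite{BUV14} in the form of the score attack \cite{CWZ23}. We correlate the scores with the direction of the error only, which keeps the condition on $\delta$ independent of $\sigma$.

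\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_*$ for the nuclear norm. For a matrix $A$, its $i$th column is $A_i$, its restriction to the columns in $\cJ$ is $A_\cJ$, and its pseudo-inverse is $A^\dagger$. The projections onto its column and row spaces are $P_A$ and $Q_A$. We let $P^*=P_{\Theta^*}$.

The notation $a\lesssim b$ means $a=O(b)$ with an absolute constant. We set
\[
\Lambda=\lceil C_0\log(2nd/(\delta\sigma))\rceil,
\]
where $C_0$ is chosen last and is large compared with all hidden constants. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $e^{-\Omega(\Lambda)}$. This notion is preserved by union bounds over $(nd)^{O(1)}$ events.

\subsection{Matrix Perturbation}

\begin{fact}\label{f:pert}
Let $A$ and $B$ have the same size and rank $k$, and let $D=B-A$.
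\begin{enumerate}
\item[(a)] $\norm{P_A-P_B}\le\norm{D}/s_k(B)$ and $\norm{P_A-P_B}_F\le\sqrt2\norm{D}_F/s_k(B)$. The same holds for $Q_A-Q_B$.
\item[(b)] $\norm{A^\dagger-B^\dagger}_F\le3\norm{D}_F/\min\{s_k(A),s_k(B)\}^2$.
\item[(c)] $(I-P_A)D(I-Q_A)=(I-P_A)P_B\,D(I-Q_A)$.
\end{enumerate}
\end{fact}

Part (a) follows from $(I-P_A)P_B=(I-P_A)DB^\dagger$. Part (b) is due to Wedin \cite{Wed73}. Both sides of (c) equal $(I-P_A)B(I-Q_A)$.

\begin{fact}[\cite{DK70}]\label{f:dk}
Let $P,P'$ project onto top-$k$ eigenspaces of positive semidefinite matrices $M,M'$. If $g=s_k(M')-s_{k+1}(M)>0$, then $\norm{P-P'}\le\norm{(M-M')P'}/g$.
\end{fact}

\begin{fact}\label{f:sv}
For $h:[0,\infty)\to\R$ with $h(0)=0$, let $h(A)$ be obtained by applying $h$ to the singular values of $A$.
\begin{enumerate}
\item[(a)] If $h$ is $L$-Lipschitz, then $\norm{h(A)-h(B)}_F\le L\norm{A-B}_F$ \cite{ACP16}.
\item[(b)] The minimizer of $\frac12\norm{Z}_F^2-\ip{A,Z}+\lambda\norm{Z}_*$ is $h(A)$ for $h(s)=\max\{s-\lambda,0\}$ \cite{CCS10}.
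\end{enumerate}
\end{fact}

\subsection{Concentration Bounds}

\begin{fact}[Matrix Bernstein \cite{Tro12}]
Let $W_j$ be independent centered $p\times q$ matrices with $\norm{W_j}\le B$, and let $V$ bound both $\norm{\sum_j\Ex W_jW_j^T}$ and $\norm{\sum_j\Ex W_j^TW_j}$. Then $\Pr[\norm{\sum_jW_j}\ge t]\le(p+q)\exp\big(-\frac{t^2}{2V+2Bt/3}\big)$.
\end{fact}

Suppose instead that each $\norm{W_j}$ has sub-exponential norm at most $B$, and that $p$, $q$ and the number of summands are at most $nd$. Then w.h.p.
\begin{equation}\label{eq:bern}
\Big\lVert\sum\nolimits_jW_j\Big\rVert\lesssim\sqrt{\Lambda V}+\Lambda^2B.
\end{equation}
To see this, replace the summands of norm above $\Lambda B$ by zero and recenter. W.h.p.\ no summand is replaced, the total mean moves by at most $B$, and the variances do not increase.

\begin{fact}[Theorem 4.6.1 in \cite{Ver18}]\label{f:cov}
Let $H$ be the average of $xx^T$ over $b$ examples of one user, and let $\Pi$ be a fixed projection of rank $a$. W.h.p., $\norm{\Pi(H-I)\Pi}\lesssim\gamma+\gamma^2$, where $\gamma=\sqrt{(a+\Lambda)/b}$.
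\end{fact}

\begin{fact}[Matrix Chernoff without replacement \cite{Tro11}]\label{f:sub}
Let $\cI$ be a uniformly random set of $N$ users of a $(k,K,\sigma)$-instance. Then $s_k(\Theta^*_\cI)^2\ge N/(2K)$, except with probability $ke^{-N/(8K)}$.
\end{fact}

\begin{fact}[See Section 7.3 in \cite{Ver18}]\label{f:gauss}
For $q\le p$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
\end{fact}

\subsection{Differential Privacy}

Random variables $Z,Z'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[Z\in S]\le e^\eps\Pr[Z'\in S]+\delta$ for every measurable $S$, and likewise with $Z$ and $Z'$ exchanged. A mechanism is $(\eps,\delta)$-DP if its outputs on any two neighbors are $(\eps,\delta)$-indistinguishable.

\begin{fact}[\cite{DR14,BBG18}]\label{f:dp}
Adding Laplace noise $\mathrm{Lap}(2)$ makes two numbers at distance at most $1$ be $(\frac12,0)$-indistinguishable. Adding Gaussian noise of standard deviation at least $2\Delta\sqrt{2\ln(1.25/\delta)}$ to each coordinate makes two vectors at distance at most $\Delta$ be $(\frac12,\delta)$-indistinguishable. Running a $(1,\delta)$-DP mechanism on $N$ out of $n$ users, sampled without replacement, is $(2N/n,\delta)$-DP.
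\end{fact}

\begin{proposition}\label{p:exp}
Let $Z,Z'$ be real, square-integrable and $(\eps,\delta)$-indistinguishable, with $\eps\le1$ and $\Ex Z'=0$. Then
$\Ex Z\le2\eps\sqrt{\Ex Z'^2}+2\sqrt{\delta\Ex Z^2}+2\sqrt{\delta\Ex Z'^2}$.
\end{proposition}

\begin{proof}
For $t>0$, indistinguishability and Markov's inequality give
\begin{align*}
\Pr[Z>t]&\le e^\eps\Pr[Z'>t]+\min\{\delta,\Ex Z^2/t^2\},\\
\Pr[Z<-t]&\ge e^{-\eps}\Pr[Z'<-t]-\min\{\delta,\Ex Z'^2/t^2\}.
\end{align*}
Subtract and integrate over $t$. Each tail of $Z'$ integrates to $\Ex|Z'|/2$, and $\int_0^\infty\min\{\delta,c/t^2\}dt=2\sqrt{c\delta}$. Finally, $\sinh\eps\le2\eps$.
\end{proof}

\section{Upper Bound}\label{sec:ub}

\begin{theorem}[Restatement of Theorem~\ref{thm:ub}]\label{thm:ub2}
Let $\Lambda^{12}K\le m\le d$ and $n\ge\Lambda^{19}dK/(m\eps)$. Then Algorithm~\ref{alg:main} is an $(\eps,\delta)$-DP billboard learner. On every $(k,K,\sigma)$-instance, with probability at least $1-\sigma^2/(nd)$, it publishes a projection $\hat P$ and
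\[
\norm{\hat P-P^*}^2+\max_i\norm{\hat\theta_i-\theta_i^*}^2\le\Lambda^{O(1)}\Big(\frac{\sigma^2K}{m}+\frac{\sigma^2d^2K^2}{m\,n^2\eps^2}\Big).
\]
\end{theorem}

The algorithm always has $\norm{\hat\theta_i}\le1$, so the bound on the risk follows.

\subsection{Base Algorithms}

We use the parameters
\begin{gather*}
T=\Lambda,\qquad b=\Big\lfloor\frac m{T+2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\eps n}2\Big\rfloor,\qquad \nu=\frac N{32K},\qquad \omega=\frac{\Lambda d}b,\\
\zeta=\Lambda^6\sqrt{\omega/\nu},\qquad\phi=\sqrt{K/b}+\sqrt{\omega/\nu},\qquad\lambda=\Lambda^2\phi\sqrt\nu,\qquad r_t=\max\{\sigma,2^{1-t}\}.
\end{gather*}
Here $\sqrt\nu$ is the scale of the $k$th singular value of the iterates, and $\sqrt\omega$ bounds the norm of a user's design matrix. The assumptions of Theorem~\ref{thm:ub2} give
\begin{equation}\label{eq:par}
b\ge4\Lambda^{10}K,\qquad\omega\ge1,\qquad\nu\ge\Lambda^{16}\omega,\qquad\zeta\le\Lambda^{-2},\qquad\phi\le\Lambda^{-5}.
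\end{equation}

We split each user's examples into disjoint blocks $0,\dots,T+1$ of size $b$. For the block under discussion, $X_i\in\R^{b\times d}$ and $y_i\in\R^b$ hold the features and labels of user $i$, divided by $\sqrt b$.

\begin{definition}[Configuration]
A \emph{configuration} $\cC$ consists of a radius $r\in(0,1]$, a set $\cI$ of users with one block $(X_i,y_i)$ each, and a matrix $\Theta=(\theta_i)_{i\in\cI}$ of rank at most $k$. We associate the following objects with it.
\begin{itemize}
\item The projections $P=P_\Theta$ and $Q=Q_\Theta$.
\item The subspaces $\cL=\{Z:PZ=Z\}$, $\cR=\{Z:ZQ=Z\}$ and $\cT=\cL+\cR$ of $\R^{d\times\cI}$. The orthogonal projection onto $\cT$ is $\Pi_\cT Z=Z-(I-P)Z(I-Q)$.
\item The linear map $\cA Z=(X_iZ_i)_{i\in\cI}$ and the form $\beta(Y,Z)=\ip{\cA Y,\cA Z}-\ip{Y,Z}$.
\item The matrix $G$ with columns $g_i=X_i^T(y_i-X_i\theta_i)$, and $F=(I-P)G\Theta^\dagger$.
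\end{itemize}
The \emph{update} of $\cC$ is the following matrix, which has rank at most $k$:
\begin{equation}\label{eq:step}
\Step(\cC)=(I+F)(\Theta+PG)=\Theta+\Pi_\cT G+(I-P)G\Theta^\dagger G.
\end{equation}
\end{definition}

The conditions we test are normalized so that they are at most $1$ on typical data.

\begin{definition}[Loads]
The \emph{load of user $i$} and the \emph{global load} of a configuration are
\begin{align*}
u_i(\cC)&=\max\Big\{\frac{\norm{\theta_i}}{\Lambda^2},\ \frac{\norm{y_i-X_i\theta_i}}{\Lambda^2r},\ \frac{\norm{X_i}^2}\omega,\ \Lambda\norm{P(X_i^TX_i-I)P}\Big\},\\
v(\cC)&=\max\Big\{\frac{2\sqrt\nu}{s_k(\Theta)},\ \frac{\Lambda\norm G}{r\sqrt\nu},\ \Lambda\chi\Big\},
\end{align*}
where $\chi$ is the maximum of $|\beta(Y,Z)|$ over $Y\in\cL\cup\cR$ and $Z\in\cR$ of Frobenius norm at most $1$.
\end{definition}

\begin{algo}[$\mathsf{Trajectory}$]\label{alg:traj}
\normalfont Input: blocks $0,\dots,T$ of $N$ users.
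\begin{enumerate}
\item Using block $0$, let $A$ have columns $a_i=X_i^Ty_i$. Let $\bar\Theta$ minimize
\[
f(Z)=\tfrac12\norm Z_F^2-\ip{A,Z}+\lambda\norm Z_*\quad\text{subject to }\ip{a_i,Z_i}\le4\text{ for all }i.
\]
Let $\Theta_0$ be a best rank-$k$ approximation of $\bar\Theta$, let $\cI_0=[N]$, and let
\[
v_0=\max\{2\sqrt\nu/s_k(\bar\Theta),\ 4s_{k+1}(\bar\Theta)/\sqrt\nu\}.
\]
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Form the configuration with radius $r_t$, users $\cI_{t-1}$, block $t$ and matrix $\Theta_{t-1}$. Let $u_{i,t}$ be its user loads, and let $\cI_t=\{i\in\cI_{t-1}:u_{i,t}\le2\}$.
\item Let $\cC_t$ be its restriction to $\cI_t$, let $P_t$ be the projection $P$ of $\cC_t$, and let $v_t=v(\cC_t)$. If $v_t=\infty$, return $(\Lambda,0)$.
\item Set $\Theta_t=\Step(\cC_t)$.
\end{enumerate}
\item Say that \emph{level $\ell$ holds} if $v_0,\dots,v_T\le1+\ell/\Lambda$ and at most $\ell$ users have $u_{i,t}>1+\ell/\Lambda$ in some round. Let $R$ be the least $\ell\in\{0,\dots,\Lambda-1\}$ that holds, or $R=\Lambda$ if none does. Return $(R,P_T)$.
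\end{enumerate}
\end{algo}

\begin{algo}[$\mathsf{Personalize}$]\label{alg:main}
\normalfont Input: the examples of $n$ users.
\begin{enumerate}
\item Sample $N$ users without replacement, and run $\mathsf{Trajectory}$ on them to obtain $(R,P)$.
\item If $R+\mathrm{Lap}(2)>\Lambda/2$, publish $\bot$. Every user then sets $\hat\theta_i=0$.
\item Otherwise, draw $\Gamma\in\R^{d\times d}$ with independent centered Gaussian entries of standard deviation $\Lambda^2\zeta\sigma/\sqrt\nu$. Publish the projection $\hat P$ onto the top $k$ left singular vectors of $P+\Gamma$.
\item Each of the $n$ users minimizes $\norm{y_i-X_i\theta}$ on block $T+1$ over $\theta$ in the range of $\hat P$, and projects the result onto the unit ball to obtain $\hat\theta_i$.
\end{enumerate}
\end{algo}

\subsubsection{Running Time}

Each load is computed from singular values of linear maps of dimension at most $dN$. The algorithm therefore consists of one convex program and polynomially many linear-algebra operations, which we treat as exact. It suffices to solve the convex program deterministically to Frobenius accuracy $\phi$, since the bounds in Lemma~\ref{l:init} and Claim~\ref{c:init} have room for this error.

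\subsubsection{Key Properties}

The next three lemmas are deterministic and hold for arbitrary data. Primes denote the quantities of a second execution or configuration.

\begin{lemma}[Stable initialization]\label{l:init}
Consider executions of $\mathsf{Trajectory}$ on two neighbors. If $v_0\le2-1/\Lambda$, then $v_0'\le v_0+1/\Lambda$ and $\norm{\Theta_0-\Theta_0'}_F\le12$.
\end{lemma}

\begin{proof}
Let $j$ be the user that differs. Let $Z^\circ$ solve the program with the additional constraint $Z_j=0$. This matrix is the same for both inputs.

Setting column $j$ of $\bar\Theta$ to zero preserves feasibility and increases neither norm in $f$. It therefore increases $f$ by at most $\ip{a_j,\bar\Theta_j}\le4$. By strong convexity,
\[
\tfrac12\norm{Z^\circ-\bar\Theta}_F^2\le f(Z^\circ)-f(\bar\Theta)\le4.
\]
The same holds for $\bar\Theta'$, so $\norm{\bar\Theta-\bar\Theta'}_F\le2\sqrt8<6$. Thus each singular value moves by at most $6$, and $v_0'\le v_0+O(1/\sqrt\nu)\le v_0+1/\Lambda\le2$.

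Both matrices now have $s_k\ge\sqrt\nu$ and $s_{k+1}\le\sqrt\nu/2$. Hence $\Theta_0=h(\bar\Theta)$ and $\Theta_0'=h(\bar\Theta')$ for the $2$-Lipschitz function $h(s)=\min\{s,\max\{0,2s-\sqrt\nu\}\}$. Fact~\ref{f:sv}(a) completes the proof.
\end{proof}

\begin{lemma}[Removing users]\label{l:remove}
Let $\cC$ be a configuration whose user loads are all at most $2$. Let $\cC_\cJ$ be its restriction to a set $\cJ\subseteq\cI$ with $|\cI\setminus\cJ|\le\Lambda$. If $\min\{v(\cC),v(\cC_\cJ)\}\le3$, then the two configurations have the same projection $P$, and
\[
|v(\cC)-v(\cC_\cJ)|\le\zeta,\qquad\norm{\Step(\cC)_\cJ-\Step(\cC_\cJ)}_F\le\zeta r.
\]
\end{lemma}

\begin{proof}
Every user has $\norm{\theta_i}\le2\Lambda^2$ and $\norm{g_i}\le3\Lambda^2r\sqrt\omega$. The restriction therefore changes $s_k(\Theta)$ by at most $2\Lambda^{5/2}$ and $\norm G$ by at most $3\Lambda^{5/2}r\sqrt\omega$. By \eqref{eq:par}, both configurations have $s_k\ge\sqrt\nu/2$ and $\norm G\lesssim r\sqrt\nu/\Lambda$. In particular, both have rank $k$ and the same $P$. Put $\kappa=\Lambda^{5/2}/\sqrt\nu$. The first two terms of $v$ change by $O(\Lambda\kappa\sqrt\omega)\le\zeta$.

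We turn to $\chi$. Every $Z\in\cR$ has the form $B\Theta$ with $B=BP$. Then $\norm{Z_\cJ}_F\ge\norm B\sqrt\nu/2$, so
\[
\norm{Z_{\cI\setminus\cJ}}_F\lesssim\kappa\norm{Z_\cJ}_F,\qquad\norm{(\cA Z)_{\cI\setminus\cJ}}_F\lesssim\kappa\sqrt\omega\norm{Z_\cJ}_F.
\]
Every $Y\in\cL\cup\cR$ satisfies $\norm{(\cA Y)_{\cI\setminus\cJ}}_F\lesssim\norm Y_F$. For $Y\in\cR$ this follows from the last display, and for $Y\in\cL$ it follows from $\norm{X_iP}\le2$. Since $\beta$ is a sum over users, the removed users contribute $O(\kappa\sqrt\omega)\norm Y_F\norm Z_F$ to $\beta(Y,Z)$.

Restriction maps $\cL$ and $\cR$ onto the corresponding spaces of $\cC_\cJ$ and does not increase norms. Conversely, each element of those spaces has a preimage whose norm is larger by a factor of at most $1+O(\kappa)$. Writing $\chi_\cJ$ for the value in $\cC_\cJ$, we get
\[
\chi\le\chi_\cJ+O(\kappa\sqrt\omega),\qquad\chi_\cJ\le(1+O(\kappa))\chi+O(\kappa\sqrt\omega).
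\]
One of $\chi,\chi_\cJ$ is at most $3/\Lambda$. So the third term of $v$ also changes by $O(\Lambda\kappa\sqrt\omega)\le\zeta$.

It remains to compare the updates. Let $\tilde F$ be the matrix $F$ of $\cC_\cJ$. The identity $F\Theta\Theta^T=(I-P)G\Theta^T$ and its analogue for $\cC_\cJ$ give
\[
(F-\tilde F)\Theta_\cJ\Theta_\cJ^T=\sum_{i\in\cI\setminus\cJ}\big((I-P)g_i-F\theta_i\big)\theta_i^T.
\]
Since $\norm F\lesssim r$, the right side has Frobenius norm $O(\Lambda^5r\sqrt\omega)$. Using $(F-\tilde F)P=F-\tilde F$, we obtain
\[
\norm{(F-\tilde F)\Theta_\cJ}_F\lesssim\Lambda^5r\sqrt{\omega/\nu},\qquad\norm{F-\tilde F}_F\lesssim\Lambda^5r\sqrt\omega/\nu.
\]
The difference of the updates is $(F-\tilde F)(\Theta_\cJ+PG_\cJ)$, and $\norm{G_\cJ}\le\sqrt\nu$. Its Frobenius norm is therefore $O(\Lambda^5r\sqrt{\omega/\nu})\le\zeta r$.
\end{proof}

\begin{lemma}[Moving the iterate]\label{l:move}
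Let $\cC$ be a configuration with user loads at most $2$ and $v(\cC)\le3$. Let $\cC'$ be obtained by replacing $\Theta$ with a matrix $\Theta'$ of rank at most $k$, where $\Delta=\norm{\Theta'-\Theta}_F\le12r$. Then:
\begin{enumerate}
\item $\Theta'$ has rank $k$, and $\norm{P'-P}_F\lesssim\Delta/\sqrt\nu$.
\item $u_i(\cC')\le u_i(\cC)+1/\Lambda$ for every $i$, and $v(\cC')\le v(\cC)+\zeta$.
\item $\norm{\Step(\cC')-\Step(\cC)}_F\le\Delta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\Theta'-\Theta$ and $\tau=\Delta/\sqrt\nu$, and note that $\tau\sqrt\omega\lesssim\zeta/\Lambda^6$. Both matrices have $s_k\ge\sqrt\nu/2$. Fact~\ref{f:pert}(a) gives $\norm{P'-P}_F+\norm{Q'-Q}_F\lesssim\tau$, which proves Item~1.

We next record how $\cA$ acts. For every $Z$ we have $\norm{\cA Z}_F\le\sqrt{2\omega}\norm Z_F$. Every $Z\in\cT$ is the orthogonal sum of $PZ\in\cL$ and $(I-P)ZQ\in\cR$. The user loads control $\beta$ on $\cL\times\cL$, and $\chi$ controls it on the other pairs. Thus for $Y,Z\in\cT$,
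\begin{equation}\label{eq:iso}
|\beta(Y,Z)|\lesssim\norm Y_F\norm Z_F/\Lambda,\qquad\norm{\cA Z}_F\le2\norm Z_F.
\end{equation}
Write $D=D_\cT+D_\perp$ with $D_\cT=\Pi_\cT D$. Fact~\ref{f:pert}(c) gives $\norm{D_\perp}_F\lesssim\tau\Delta$, and so $\norm{\cA D_\perp}_F\lesssim\Delta/\Lambda$. Moreover,
\[
D-\Pi_\cT\cA^*\cA D=D_\perp+\Pi_\cT(D_\cT-\cA^*\cA D_\cT)-\Pi_\cT\cA^*\cA D_\perp,
\]
and $\Pi_\cT\cA^*$ has norm at most $2$ by \eqref{eq:iso}. Hence
\begin{equation}\label{eq:D}
\norm{\cA D}_F\lesssim\Delta,\qquad\norm{D-\Pi_\cT\cA^*\cA D}_F\lesssim\Delta/\Lambda.
\end{equation}

\emph{Item 2.} By \eqref{eq:D} and $\Delta\le12r$, the first two terms of $u_i$ grow by $O(\Lambda^{-2})$. The third term is unchanged. The first term of $v$ grows by $O(\tau)$. Since $G'-G=-\cA^*\cA D$ has norm $O(\sqrt\omega\Delta)$, the second term of $v$ grows by $O(\Lambda\sqrt{\omega/\nu})\le\zeta$.

For the remaining terms, take $Z$ of norm at most $1$ in $\cL'$ or in $\cR'$. Let $\tilde Z=PZ\in\cL$ or $\tilde Z=ZQ\in\cR$, respectively. Then
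\[
\norm{\tilde Z}_F\le1,\qquad\norm{\cA\tilde Z}_F\le2,\qquad\norm{Z-\tilde Z}_F\lesssim\tau,\qquad\norm{\cA(Z-\tilde Z)}_F\lesssim\tau\sqrt\omega.
\]
So $|\beta(Y,Z)-\beta(\tilde Y,\tilde Z)|\lesssim\tau\sqrt\omega$ for any two such matrices. This gives $\Lambda\chi'\le\Lambda\chi+\zeta$. Taking $Y,Z\in\cL'$ supported on column $i$ shows that the last term of $u_i$ also grows by at most $\zeta$.

\emph{Item 3.} By Item~2, $\norm G$ and $\norm{G'}$ are both $O(\sqrt\nu/\Lambda)$. By \eqref{eq:step},
\begin{align*}
\Step(\cC')-\Step(\cC)={}&(D-\Pi_\cT\cA^*\cA D)+(\Pi_{\cT'}-\Pi_\cT)G'\\
&+(P-P')G'\Theta'^\dagger G'+(I-P)G'(\Theta'^\dagger-\Theta^\dagger)G'\\
&+(I-P)(G'-G)\Theta^\dagger G'+(I-P)G\Theta^\dagger(G'-G).
\end{align*}
We bound the six terms in Frobenius norm. The first is $O(\Delta/\Lambda)$ by \eqref{eq:D}. The second is at most $(\norm{P'-P}_F+\norm{Q'-Q}_F)\norm{G'}\lesssim\Delta/\Lambda$. The third and fourth are $O(\Delta/\Lambda^2)$, by Item~1 and Fact~\ref{f:pert}(b).

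For the last two terms, recall that $\Theta^\dagger=Q\Theta^\dagger P$. Both $\norm{(G'-G)Q}_F$ and $\norm{P(G'-G)}_F$ are at most $\norm{\Pi_\cT\cA^*\cA D}_F$, which is $O(\Delta)$ by \eqref{eq:D}. So these terms are $O(\Delta/\Lambda)$ as well. The total is $O(\Delta/\Lambda)\le\Delta/8$.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{l:traj}
Let $\mathsf{Trajectory}$ return $(R,P)$ and $(R',P')$ on two neighbors. If $R<\Lambda$, then $R'\le R+1$ and $\norm{P-P'}_F\le\Lambda\zeta\sigma/\sqrt\nu$.
\end{lemma}

\begin{proof}
Let $j$ be the user that differs, and let $\ell=R$. Let $\cJ$ consist of the users other than $j$ whose loads in the first execution are at most $1+\ell/\Lambda$ in every round. Then $\cJ\subseteq\cI_T$, and at most $\ell+1\le\Lambda$ users lie outside $\cJ$. Lemma~\ref{l:init} gives $v_0'\le1+(\ell+1)/\Lambda$.

Let $\Delta_t=\norm{(\Theta_t)_\cJ-(\Theta_t')_\cJ}_F$, so that $\Delta_0\le12$. We prove by induction on $t\ge1$ that $\cJ\subseteq\cI_t'$ and
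\begin{equation}\label{eq:ind}
\max\Big\{v_t',\ \max_{i\in\cJ}u_{i,t}'\Big\}\le1+\frac{\ell+1}\Lambda,\qquad\Delta_t\le12\cdot8^{-t}+4\zeta r_t.
\end{equation}
At the start of round $t$ we have $\Delta_{t-1}\le12r_t$. For $t=1$ this holds because $r_1=1$. For $t\ge2$ it follows from the induction hypothesis and $r_{t-1}\le2r_t$. We pass from $\cC_t$ to $\cC_t'$ in three moves.

First, restrict $\cC_t$ to $\cJ$. Its matrix has rank $k$, so discarding users in round $t$ did not change $P$, and its user loads are at most $2$. Lemma~\ref{l:remove} shows that the restriction has global load at most $v_t+\zeta\le3$.

Second, replace the matrix by $(\Theta_{t-1}')_\cJ$. The users in $\cJ$ have the same data in both executions, so Lemma~\ref{l:move} applies. The new matrix has rank $k$, and hence the same column space as $\Theta_{t-1}'$. The user loads of the new configuration are therefore exactly $u_{i,t}'$ for $i\in\cJ$. They are at most $1+(\ell+1)/\Lambda\le2$, which gives $\cJ\subseteq\cI_t'$. The global load is at most $v_t+2\zeta\le3$.

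Third, add the users in $\cI_t'\setminus\cJ$. This does not change the column space, and all user loads of $\cC_t'$ are at most $2$ by the definition of $\cI_t'$. Lemma~\ref{l:remove} gives $v_t'\le v_t+3\zeta\le v_t+1/\Lambda$.

Adding up the effects of the three moves on the update, we get
\[
\Delta_t\le\zeta r_t+\Delta_{t-1}/8+\zeta r_t\le12\cdot8^{-t}+4\zeta r_t.
\]
This proves \eqref{eq:ind}. So level $\ell+1$ holds in the second execution, and $R'\le\ell+1$.

Finally, $r_{T-1}=\sigma$ and $12\cdot8^{1-T}\le\sigma/\sqrt n\le\zeta\sigma$ by the choice of $\Lambda$. Item~1 of Lemma~\ref{l:move} in round $T$ gives $\norm{P_T-P_T'}_F\lesssim\Delta_{T-1}/\sqrt\nu\lesssim\zeta\sigma/\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub2}, privacy]
Fix two neighboring inputs of $N$ users. Lemma~\ref{l:traj}, applied in both directions, gives $|R-R'|\le1$. If $\min\{R,R'\}<\Lambda$, then by Lemma~\ref{l:traj} and Fact~\ref{f:dp} the pairs $(R+\mathrm{Lap}(2),P+\Gamma)$ of the two executions are $(1,\delta)$-indistinguishable. The published message is a function of this pair. If $R=R'=\Lambda$, then each execution publishes $\bot$ except with probability $\frac12e^{-\Lambda/4}\le\delta$.

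The message is thus $(1,\delta)$-DP as a function of the sampled users. Since $2N/n\le\eps$, Fact~\ref{f:dp} shows that it is $(\eps,\delta)$-DP.
\end{proof}

\subsection{Utility}

From here on the data come from a $(k,K,\sigma)$-instance.

\begin{claim}\label{c:noise}
Fix a set of users, a block, and $r\ge\sigma$. Let $\Theta$ be a fixed matrix with $\norm{\theta_i-\theta_i^*}\le r$ for all $i$, and let $E$ have columns
\[
E_i=X_i^T(y_i-X_i\theta_i)-(\theta_i^*-\theta_i).
\]
For fixed projections $\Pi_1,\Pi_2$ of ranks $p_1,p_2$, w.h.p.\ $\norm{\Pi_1E\Pi_2}\le\Lambda r\sqrt{(p_1+p_2)/b}$.
\end{claim}

\begin{proof}
An example of user $i$ contributes $W=b^{-1}\Pi_1(xz-\Ex xz)(\Pi_2e_i)^T$, where $z=\ip{x,\theta_i^*-\theta_i}+\xi$ and $e_i$ is the $i$th basis vector. The variables $z$ and $\norm{\Pi_1x}$ have sub-Gaussian norms $O(r)$ and $O(\sqrt{p_1})$. Hence $\norm W$ has sub-exponential norm $O(r\sqrt{p_1}/b)$.

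For every unit vector $u$ we have $\Ex z^2\ip{x,u}^2\lesssim r^2$. Summing over the examples and the users gives $\norm{\sum\Ex WW^T}\lesssim r^2p_2/b$ and $\norm{\sum\Ex W^TW}\lesssim r^2p_1/b$. The claim follows from \eqref{eq:bern} and $b\ge\Lambda^4$.
\end{proof}

In the next two claims, $\Theta^*$ is restricted to the $N$ sampled users. By Fact~\ref{f:sub}, w.h.p.\ $s_k(\Theta^*)\ge4\sqrt\nu$, and we condition on such a sample. In particular, the column space is still that of $P^*$. For these users and a fixed rank-$k$ projection $\Pi$, Claim~\ref{c:noise} gives, w.h.p.\ for all $i$,
\begin{equation}\label{eq:E}
\norm E\lesssim\Lambda\phi r\sqrt\nu,\qquad\norm{\Pi E_i}\lesssim\Lambda\phi r,\qquad\norm{E_i}\lesssim\Lambda r\sqrt\omega.
\end{equation}
We measure errors in the norm
\[
\norm Z_\nu=\max\big\{\norm Z/\sqrt\nu,\ \max\nolimits_i\norm{Z_i}\big\},
\]
and we set $\eta=\Lambda^3\phi\le\Lambda^{-2}$.

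\begin{claim}\label{c:init}
W.h.p., $v_0\le1$ and $\norm{\Theta_0-\Theta^*}_\nu\le\eta$.
\end{claim}

\begin{proof}
We have $A=\Theta^*+E$, where $E$ is as in Claim~\ref{c:noise} with $\Theta=0$ and $r=1$. By \eqref{eq:E}, $s_{k+1}(A)\le\norm E\le\lambda$ and $s_k(A)\ge3\sqrt\nu$. Let $\tilde P$ project onto the top $k$ left singular vectors of $A$. The best rank-$k$ approximation of $A$ is within $2\norm E$ of $\Theta^*$, so $\norm{\tilde P-P^*}\lesssim\Lambda\phi$ by Fact~\ref{f:pert}(a).

To bound $\tilde PE_i$ we use a leave-one-out argument, as in \cite{AFWZ20}. Let $\tilde P^{(i)}$ be the analogue of $\tilde P$ for the matrix $A$ with column $i$ deleted. That matrix has $s_k\ge4\sqrt\nu-1-\norm E\ge3\sqrt\nu$. Since $\tilde P^{(i)}$ is independent of $E_i$, w.h.p.\ $\norm{\tilde P^{(i)}E_i}\lesssim\Lambda\phi$, and so $\norm{\tilde P^{(i)}a_i}\le2$. Fact~\ref{f:dk}, applied to $AA^T$ and $AA^T-a_ia_i^T$, yields
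\[
\norm{\tilde P-\tilde P^{(i)}}\lesssim\norm{a_i}\norm{\tilde P^{(i)}a_i}/\nu\lesssim\Lambda\sqrt\omega/\nu.
\]
Hence $\norm{\tilde PE_i}\lesssim\Lambda\phi+\Lambda^2\omega/\nu\lesssim\Lambda\phi$. It follows that $\norm{\tilde Pa_i-\theta_i^*}\lesssim\Lambda\phi$ and $\norm{\tilde Pa_i}\le2$.

By Fact~\ref{f:sv}(b), the unconstrained minimizer of $f$ has rank $k$ and equals $SA$. Here $0\preceq S\preceq\tilde P$ and $\norm{\tilde P-S}=\lambda/s_k(A)\le\Lambda^2\phi$. This minimizer is feasible, because $\ip{a_i,Sa_i}\le\norm{\tilde Pa_i}^2\le4$. So $\Theta_0=\bar\Theta=SA$.

Finally, $\norm{SA-\Theta^*}\le\lambda+\norm E\le2\Lambda^2\phi\sqrt\nu$ and $\norm{Sa_i-\theta_i^*}\lesssim\Lambda^2\phi$. Both assertions follow.
\end{proof}

\begin{claim}\label{c:round}
Condition on the execution before round $t$, and suppose that $\cI_{t-1}=[N]$ and $\norm{\Theta_{t-1}-\Theta^*}_\nu\le\eta r_t$. Then w.h.p.\ all loads in round $t$ are at most $1$, and $\norm{\Theta_t-\Theta^*}_\nu\le\eta r_{t+1}$.
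\end{claim}

\begin{proof}
Write $\Theta=\Theta_{t-1}$, $r=r_t$ and $D=\Theta^*-\Theta$. Block $t$ is independent of $\Theta$, so $G=D+E$ with $E$ satisfying \eqref{eq:E}. We have $s_k(\Theta)\ge3\sqrt\nu$ and $\norm{\theta_i}\le2$, which imply
\begin{equation}\label{eq:lev}
\norm{Qe_i}=\norm{\Theta^\dagger\theta_i}\le1/\sqrt\nu.
\end{equation}

\emph{The loads.} W.h.p.\ every example has residual $O(\sqrt\Lambda\,r)$, so $\norm{y_i-X_i\theta_i}\le\Lambda^2r$. Fact~\ref{f:cov} gives $\norm{X_i}^2\le\omega$ and $\norm{P(X_i^TX_i-I)P}\le1/\Lambda$. Thus all user loads are at most $1$, and no user is discarded. Also, $\norm G\le2\eta r\sqrt\nu\le r\sqrt\nu/\Lambda$.

To bound $\chi$, associate with an example $x$ of user $i$ the element $z=\Pi_\cT(xe_i^T)/\sqrt b$ of $\cT$, viewed as a vector. On $\cT$, the form $\beta$ is represented by $\sum(zz^T-\Ex zz^T)$, where the sum is over all examples of the block. By \eqref{eq:lev},
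\[
\norm z^2\le(\norm{Px}^2+\norm x^2/\nu)/b,
\]
and this has sub-exponential norm $O(\phi^2)$. For $Z\in\cT$ we have $\ip{z,Z}=\ip{x,Z_i}/\sqrt b$, so Cauchy--Schwarz gives $\Ex\norm z^2\ip{z,Z}^2\lesssim\phi^2\norm{Z_i}^2/b$. Therefore \eqref{eq:bern} applies with $B,V\lesssim\phi^2$. It gives $\chi\lesssim\sqrt\Lambda\,\phi+\Lambda^2\phi^2$, so $\chi\le1/\Lambda$ and $v_t\le1$.

\emph{The error.} By \eqref{eq:step} and Fact~\ref{f:pert}(c),
\[
\Theta_t-\Theta^*=PE+(I-P)EQ-(I-P)P^*D(I-Q)+FPG.
\]
Every matrix $Z$ satisfies $\norm{BZ}_\nu\le\norm B\norm Z_\nu$, and \eqref{eq:lev} gives $\norm{ZQ}_\nu\le\norm Z/\sqrt\nu$. By \eqref{eq:E}, the first two terms are therefore $O(\Lambda\phi r)$ in $\norm\cdot_\nu$. The third is $O(\eta^2r^2)$, because $\norm{P-P^*}\le\eta r$ by Fact~\ref{f:pert}(a). The fourth is also $O(\eta^2r^2)$, because $\norm F\le\eta r$ and $\norm{PG}_\nu\le2\eta r$. The total is $O(\eta r/\Lambda^2)\le\eta r/2\le\eta r_{t+1}$.
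\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub2}, utility]
By Claims~\ref{c:init} and~\ref{c:round} and induction, w.h.p.\ all loads are at most $1$ and $\norm{P_T-P^*}\le\eta r_T=\eta\sigma$. Then $R=0$, and w.h.p.\ the algorithm does not publish $\bot$.

The best rank-$k$ approximation of $P_T+\Gamma$ is within $2\norm\Gamma$ of $P_T$. Facts~\ref{f:pert}(a) and~\ref{f:gauss} thus give, w.h.p.,
\[
\rho:=\norm{\hat P-P^*}\le\eta\sigma+2\norm\Gamma\lesssim\Lambda^8\sigma\Big(\sqrt{\frac Kb}+\sqrt{\frac\omega\nu}+\frac{\sqrt{\omega d}}\nu\Big).
\]
The middle term can be absorbed into the other two, since
\[
\frac{2\omega}\nu\le\frac\omega d+\frac{\omega d}{\nu^2}=\frac\Lambda b+\frac{\omega d}{\nu^2}.
\]
Substituting the parameters gives the required bound on $\rho^2$.

Now consider all $n$ users and block $T+1$, which is independent of $\hat P$. Apply Claim~\ref{c:noise} with $\Theta=\hat P\Theta^*$ and $r=\max\{\sigma,\rho\}$. By Fact~\ref{f:cov}, w.h.p.\ $\hat PX_i^TX_i\hat P\succeq\hat P/2$. The least-squares solution of user $i$ is then
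\[
\hat P\theta_i^*+(\hat PX_i^TX_i\hat P)^\dagger\hat PE_i,
\]
which is within $\rho+O(\Lambda r\sqrt{k/b})\lesssim\rho+\Lambda\sigma\sqrt{k/b}$ of $\theta_i^*$. Projecting onto the unit ball does not increase this distance.

The total failure probability is $(nd)^{O(1)}e^{-\Omega(\Lambda)}\le\sigma^2/(nd)$.
\end{proof}

\section{Lower Bound}\label{sec:lb}

In this section all examples have $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,\sigma^2)$.

\begin{theorem}[Restatement of Theorem~\ref{thm:lb}]\label{thm:lb2}
Let $d\ge Ck$, $m\le d/2$, $\delta\le\eps^2/d$, and $n=qk$ for an integer $q\ge2$. The worst-case risk over $(k,16k,\sigma)$-instances is
\begin{enumerate}
\item $\Omega\big(\min\{1,\sigma^2d^2/(mq^2\eps^2)\}\big)$ for every $(\eps,\delta)$-jointly DP learner;
\item $\Omega(1)$ for every learner, if $qm\le d/2$;
\item $\Omega\big(\min\{1,\sigma^2k/m\}\big)$ for every learner.
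\end{enumerate}
\end{theorem}

For the first two items, divide the users into $k$ clusters of size $q$. Draw independent vectors $u_1,\dots,u_k\sim\mathcal N(0,I_d/(4d))$, and set $\theta_i^*=u_c$ for every user $i$ in cluster $c$.

\begin{lemma}\label{l:lb}
For this random instance, every $(\eps,\delta)$-jointly DP learner and every user $i$ satisfy
\[
\Ex\frac1{\norm{\hat\theta_i-\theta_i^*}}\le8+\frac{24q\eps\sqrt m}{\sigma d}.
\]
If $qm\le d/2$, then the left side is at most $8$ for every learner.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
By Fact~\ref{f:gauss}, all singular values of $(u_1,\dots,u_k)$ lie in $[1/4,1]$ with probability at least $0.99$. On this event we have a $(k,16k,\sigma)$-instance.

Let $1/\rho$ be the bound given by Lemma~\ref{l:lb}. Markov's inequality shows that $\norm{\hat\theta_i-\theta_i^*}\ge\rho/100$ with probability at least $0.99$. So for each $i$, with probability at least $0.98$, the instance is valid and user $i$ has error at least $\rho/100$. Averaging over $i$, some valid instance has risk $\Omega(\rho^2)$. This proves Items~1 and~2.

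For Item~3, give $\lceil q/2\rceil$ users of each cluster $c$ the basis vector $e_c$. Give each remaining user an independent uniform vector in $\{-a,a\}^k\times\{0\}^{d-k}$, where $a=\min\{1/\sqrt k,\ \sigma/(2\sqrt m)\}$. There are at least $n/3$ such users. The result is always a valid instance, because $s_k(\Theta^*)^2\ge q/2$.

Flipping one sign changes the law of the whole dataset by KL divergence $2ma^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any learner therefore gets each sign wrong with probability at least $1/4$, and its average risk is at least $ka^2/12$.
\end{proof}

\subsection{Proving Lemma~\ref{l:lb}}

Let $u=\theta_i^*$. For the first statement let $\cW=\{i\}$, and for the second let $\cW$ be the whole cluster of $i$. In both cases the users in $\cW$ hold at most $d/2$ examples. Let $V$ be the orthogonal complement of the span of their features, let $\Pi_V$ be the projection onto $V$, and let $d'=\dim V\ge d/2$.

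Condition on the vectors and data of the other clusters, on the features and noise of the users in $\cW$, and on $(I-\Pi_V)u$. This fixes the data of $\cW$, while $w=\Pi_Vu$ is still distributed as $\mathcal N(0,\Pi_V/(4d))$. It suffices to prove the bound under this conditioning.

For each user $j\notin\cW$ in the cluster of $i$, define the score
\[
S_j=\sigma^{-2}\,\Pi_V\sum x\xi,
\]
where the sum is over the $m$ examples of user $j$. Given $u$, it has mean zero and covariance $(m/\sigma^2)\Pi_V$. The gradient in $w$ of the joint log-density of $w$ and the remaining data is $-4dw+\sum_jS_j$.

Let $z=\Pi_V\hat\theta_i-w$, so that $\norm z\le\norm{\hat\theta_i-\theta_i^*}$. For $a>0$, define $\psi(z)=z/\sqrt{\norm z^2+a^2}$ on $V$. This vector field has norm at most $1$ and divergence at least $(d'-1)/\sqrt{\norm z^2+a^2}$. We integrate by parts in $w$, holding the data and the learner's coins fixed, so that $\hat\theta_i$ is fixed. There is no boundary term, because $\psi$ is bounded and the density has Gaussian decay. We obtain
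\begin{equation}\label{eq:stein}
\Ex\frac{d'-1}{\sqrt{\norm z^2+a^2}}\le\Ex\Big\langle\psi(z),\,-4dw+\sum\nolimits_jS_j\Big\rangle\le2d+\sum\nolimits_j\Ex\ip{\psi(z),S_j},
\end{equation}
where we used $\Ex\norm w\le1/2$.

\begin{claim}\label{c:score}
For an $(\eps,\delta)$-jointly DP learner, $\Ex\ip{\psi(z),S_j}\le6\eps\sqrt m/\sigma$.
\end{claim}

\begin{proof}
Define $z'$ like $z$, but run the learner after replacing the examples of user $j$ with fresh examples drawn using the same $u$. Let $Z=\ip{\psi(z),S_j}$ and $Z'=\ip{\psi(z'),S_j}$, both with the original score.

Given $u$ and both datasets, $Z$ and $Z'$ are the same function of user $i$'s output on two neighbors that differ in user $j\ne i$. They are thus $(\eps,\delta)$-indistinguishable, and they remain so after averaging over $u$ and the data.

Given $u$, the score $S_j$ is independent of $z'$. Hence $\Ex Z'=0$ and $\Ex Z'^2\le m/\sigma^2$. Also, $\Ex Z^2\le\Ex\norm{S_j}^2\le dm/\sigma^2$. Proposition~\ref{p:exp} gives
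\[
\Ex Z\le(2\eps+4\sqrt{\delta d})\sqrt m/\sigma\le6\eps\sqrt m/\sigma.\qedhere
\]
\end{proof}

The sum in \eqref{eq:stein} has fewer than $q$ terms when $\cW=\{i\}$, and each is bounded by Claim~\ref{c:score}. When $\cW$ is the whole cluster, the sum is empty and privacy is not used. Dividing by $d'-1\ge d/4$ and letting $a\to0$ proves both statements of Lemma~\ref{l:lb}, by monotone convergence. \qed

\end{document}
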